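# Federated Learning Meets Voting: All Truthful Isotropic Gradient Aggregators

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedMGDA+ normalizes user gradients so that inflating a loss does not pay, and it follows a direction that sacrifices no participant. We ask which aggregation rules make *every* misreport unprofitable, to first order and without payments. We answer completely for rules that do not depend on the choice of orthonormal coordinates. For any number of users and any dimension, and with no continuity assumed, such a rule is truthful exactly when it is the expected outcome of a monotone yes/no vote on a Gaussian direction. Consequently, up to scale, exactly one of these rules sacrifices no participant. It equals FedMGDA+ for two users and reaches Pareto stationarity for any number of users. We determine the sharp order of the progress that truthfulness costs, among all rules. We also obtain a truthful rule that tolerates any minority of attackers, with a dimension-free error bound.

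## 1 Introduction

Federated learning (FL) trains a shared model on data that remain with their owners (McMahan et al., 2017). The server therefore cannot check the updates it receives. When data are heterogeneous, users prefer different models, and each has a reason to send whichever update serves it best.

Hu et al. (2020) treat each user's loss as a separate objective. Their algorithm FedMGDA+ scales the reported gradients to unit length and moves along the minimum-norm point of their convex hull. Its design brings together three goals.

- **Fairness:** no participant's loss should increase.
- **Resistance to manipulation:** a user should not gain by distorting its loss. FedMGDA+ achieves this for two distortions, adding a constant and multiplying by one.
- **Robustness:** a few malicious users should not control the model.

A user can also change the *direction* of its report. We will see that under FedMGDA+ with $m$ participants this can multiply its progress by about $\sqrt m/2$. Can any fair rule resist all distortions? More generally, what are all the rules that do?

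Our contributions are the following.

- In §3, we define truthfulness and show that FedMGDA+ lacks it for every positive value of its interpolation parameter.
- In §4, we describe a family of truthful rules that vote on a random direction.
- In §5, we prove that this family contains every truthful isotropic rule. We deduce that the fair one is unique, prove its convergence and optimality, and identify a robust one.
- In §6, we compare these rules on examples that can be solved exactly.

Earlier work is reviewed in §2, and open questions are listed in §7. Proofs are in Appendix A.

## 2 Related Work

The minimum-norm direction is due to Mukai (1980), Fliege and Svaiter (2000) and Désidéri (2012). Many other fair, or non-conflicting, aggregators are now known (Quinton and Rey, 2024), and Hu, Ho and Yu (2026) give a common convergence theory for them. That theory does not address incentives. Work on truthful gradient reporting typically adds payments or individual penalties (Dorner et al., 2023; Chen and Wang, 2026). Another line studies users who want the output to be *close* to their own vector (El-Mhamdi et al., 2023; Jia, 2026). Our users want their loss to decrease, so their utility is linear in the step.

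The closest results come from social choice, where utilities over lotteries are also linear. Gibbard (1977) showed that strategyproof random rules based on rankings are mixtures of single-voter rules and two-outcome votes. For cardinal reports, Barberà, Bogomolnaia and van der Stel (1998) observed that integrals of such rules are strategyproof. This is the easy direction of our Theorem 1. They proved converses for rules with finite range and for smooth rules, the latter being mixtures of single-voter rules. Neither converse covers the fair and robust rules found here. To our knowledge, the converse under isotropy is new.

Truthfulness of the sum of normalized gradients is known in economics (Hylland and Zeckhauser, 1979; Benjamin et al., 2013). Our first-order notion is the local incentive compatibility of Fujigaki and Sato (1981) and Laffont and Maskin (1983), who study public goods with monetary transfers. The procedure of Fujigaki and Sato moves at a speed proportional to the $(m-1)$-th power of the reported surplus, which anticipates the exponent in Theorem 3. The posted-price theorem of Hagerty and Rogerson (1987) is a two-agent relative of Theorem 2a.

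The individual rules also have relatives. Our unanimity rule points toward the centroid of a cone, like the Bayes point of Herbrich et al. (2001). Our majority rule is, up to scale, sign voting (Bernstein et al., 2019) averaged over coordinate systems. It is also related to one-bit voting on random directions (Cai et al., 2025) and to the projection median (Durocher and Kirkpatrick, 2009). Our main point is that truthfulness and isotropy *force* this form.

## 3 Problem Setup

A round has $m$ participants with losses $f_i:\mathbb R^d\to\mathbb R$, where $d\ge2$. They report nonzero vectors $J=[g_1,\dots,g_m]$, and the server updates
$$w\leftarrow w-\eta A(J).$$
A *rule* is any Borel map $A:(\mathbb R^d\setminus\{0\})^m\to\mathbb R^d$. Any dependence of the step size on the reports is included in $A$, and a randomized rule is represented by its expectation.

We write $\bar g_i=g_i/\|g_i\|$, and $(h,J_{-i})$ for $J$ with $g_i$ replaced by $h$. The *gain* of user $i$ is $\langle\bar g_i,A(J)\rangle$. The *margin* is
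$$\gamma(J)=\min_{\lambda\in\Delta}\Big\|\sum_i\lambda_i\bar g_i\Big\|,$$
where $\Delta$ is the simplex. For honest reports $g_i=\nabla f_i(w)$, the margin vanishes exactly when $w$ is Pareto stationary.

**Definition 1.** A rule $A$ is

- *truthful* if $\langle g_i,A(J)\rangle\ge\langle g_i,A(h,J_{-i})\rangle$ for all $J$, $i$ and $h\ne0$;
- *fair* if $\langle g_i,A(J)\rangle\ge0$ for all $J$ and $i$;
- *isotropic* if $A(QJ)=QA(J)$ for all $J$ and all orthogonal $Q$.

Suppose $f_i$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz. Under a truthful rule with $\|A\|\le1$, a lie lowers the user's next loss by at most $L\eta^2$. Under a rule that is not truthful, some lie lowers it by an amount of order $\eta$.

Isotropy holds whenever the reports are combined with weights that depend only on their inner products. In particular it holds for FedMGDA+, which returns
$$\sum_i\lambda_i^*\bar g_i,\qquad \lambda^*\in\operatorname*{argmin}_{\lambda\in\Delta,\ \|\lambda-\mathbf 1/m\|_\infty\le\epsilon}\Big\|\sum_i\lambda_i\bar g_i\Big\|.$$
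For $\epsilon=0$ this is the normalized average, FedAvg-n. For $\epsilon=1$ it is fair, and every gain is at least $\gamma(J)^2$.

**Proposition 1.** *Let $d\ge m\ge3$. FedMGDA+ is not truthful for any $\epsilon>0$. For $\epsilon=1$ and orthonormal gradients, a user's best lie raises its gain from $1/m$ to $1/(2\sqrt{m-1})$.*

## 4 Voting on a Random Direction

Suppose the server draws $u\sim N(0,I_d)$ and asks each user whether a step along $-u$ would help. The answers form the vector $\operatorname{sign}(J^\top u)\in\{\pm1\}^m$.

A *tally* is a function $\varphi:\{\pm1\}^m\to\mathbb R$ with $\varphi(-\sigma)=-\varphi(\sigma)$. It is *monotone* if it is nondecreasing in each coordinate. Its *vote* is the rule
$$V_\varphi(J)=\sqrt{\pi/2}\;\mathbb E\big[u\,\varphi(\operatorname{sign}(J^\top u))\big].\tag{1}$$

**Lemma 1.** *Every vote is continuous and isotropic, with $\|V_\varphi\|\le\max|\varphi|$. For a unit vector $e$,*
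$$V_\varphi(\sigma_1e,\dots,\sigma_me)=\varphi(\sigma)\,e.\tag{2}$$
*If $\varphi$ is monotone, then $V_\varphi$ is truthful.*

Three tallies matter most for us.

**Weighted count.** The tally $\varphi(\sigma)=\sum_i\lambda_i\sigma_i$ gives $\sum_i\lambda_i\bar g_i$. Uniform weights give FedAvg-n.

**Unanimity.** Set $\varphi(\pm\mathbf 1)=\pm1$ and $\varphi=0$ elsewhere. The vote is
$$\mathrm{Un}(J)=\sqrt{2\pi}\;\mathbb E\big[u\,\mathbb 1\{J^\top u>0\}\big].$$
For $m=2$ this tally is $(\sigma_1+\sigma_2)/2$, so Un, FedAvg-n and FedMGDA+ coincide.

**Majority.** For odd $m$, the tally $\operatorname{sign}(\sum_i\sigma_i)$ defines the rule Maj.

## 5 Truthful Aggregation as Voting

Our main result is the converse of Lemma 1.

**Theorem 1.** *For all $m\ge1$ and $d\ge2$, a rule is truthful and isotropic if and only if it equals $V_\varphi$ for a monotone tally $\varphi$. The tally is unique.*

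By (2), such a rule is determined by its values on collinear reports, which amount to $2^{m-1}$ numbers. It is automatically continuous, and it ignores the lengths of the reports. Thus the normalization adopted by Hu et al. (2020) is necessary for truthfulness.

The proof expands the rule in Hermite polynomials. Truthfulness makes each coefficient tensor fully symmetric, and isotropy then reduces it to a scalar. A recursion leaves only $2^{m-1}$ free scalars, which is exactly the dimension of the space of tallies.

**Computing the weights.** Suppose no two reports are parallel. Then $u\mapsto\varphi(\operatorname{sign}(J^\top u))$ is constant except for jumps across the distinct hyperplanes $g_i^\perp$. Gaussian integration by parts gives $V_\varphi(J)=\sum_i\lambda_i\bar g_i$, where
$$\lambda_i=\tfrac12\,\mathbb E\big[\varphi(+1,s_{-i})-\varphi(-1,s_{-i})\ \big|\ \langle g_i,u\rangle=0\big],\qquad s_j=\operatorname{sign}\langle g_j,u\rangle.\tag{3}$$
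A user's weight thus measures how pivotal it is when it is indifferent. As in FedMGDA+, the weights depend only on the $m\times m$ Gram matrix.

**Fairness.** On collinear reports, a fair rule cannot move unless all users agree. By Theorem 1, this observation determines the rule everywhere.

**Theorem 2a.** *A rule is truthful, isotropic and fair if and only if it equals $c\,\mathrm{Un}$ for a constant $c\ge0$. Moreover, for every $J$ and $i$,*
$$\langle\bar g_i,\mathrm{Un}(J)\rangle\ \ge\ \max\big\{\|\mathrm{Un}(J)\|^2,\ \gamma(J)^{\operatorname{rank}J}\big\},\tag{4}$$
*and $\mathrm{Un}(J)=0$ if and only if $\gamma(J)=0$.*

The first bound in (4) is the same descent inequality that the minimum-norm direction satisfies. Together with the second, it yields convergence. From now on let $k=\min(m,d)$.

**Theorem 2b.** *Let every $f_i$ be $L$-smooth and $M$-Lipschitz, with $f_1$ bounded below. Fix $\delta>0$, and run* Un *with full participation, honest reports and $\eta=\delta/L$. An iterate with $\min_{\lambda\in\Delta}\|\sum_i\lambda_i\nabla f_i(w_t)\|\le\delta$ is reached within*
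$$2LM^k\,\big(f_1(w_0)-\inf f_1\big)\,\delta^{-(k+2)}$$
*rounds. Until then, every loss strictly decreases in every round.*

**The price of truthfulness.** The guarantee $\gamma^k$ is weaker than the $\gamma^2$ of FedMGDA+ when $k>2$. The loss is unavoidable, even without isotropy, and allowing a little harm helps only a little.

**Theorem 3.** *Let $m\ge2$ and $\tau\ge0$. Let $A$ be any truthful rule with $\|A\|\le1$ whose gains are always at least $-\tau$. There is $c\in[0,1]$ such that, for a uniformly random orthogonal matrix $Q$ and every $J$,*
$$\big\|\mathbb E[Q^\top A(QJ)]-c\,\mathrm{Un}(J)\big\|\le\tau.\tag{5}$$
*In particular:*

1. *For each $\gamma\in(0,1)$, some profile of margin $\gamma$ has average gain at most $(k-1)^{k-1}\gamma^k+\tau$.*
2. *If $d\ge m$, some orthonormal profile has average gain at most $2^{1-m}+\tau$.*

Take $\tau=0$. Among truthful fair rules with $\|A\|\le1$, Un is then best for every user and every configuration of gradients, on average over its orientation. For fixed $k$, the best gain that such a rule can guarantee is $\Theta(\gamma^k)$.

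For linear losses, Theorem 3 also applies to an entire multi-round protocol with memory. The map from gradients to expected total displacement is a rule. It is truthful if no user profits from imitating a different linear loss.

**Robustness.** Any fair rule lets one malicious user block all gains, by reporting the negative of the sum of the other reports. If we give up fairness, truthfulness is compatible with tolerating any minority.

**Theorem 4.** *Let $m$ be odd, and let $\mathcal H$ be any set of $m-b$ users, where $b<m/2$. For every unit vector $v$, whatever the other $b$ users report,*
$$\|\mathrm{Maj}(J)-v\|\ \le\ \frac4{\sqrt\pi}\cdot\frac{\sum_{i\in\mathcal H}\angle(g_i,v)}{m+1-2b}.$$
*Moreover,* Maj *is the only truthful isotropic rule that returns $v$ whenever a majority reports the unit vector $v$.*

The bound does not depend on $d$, and it vanishes when the honest users agree on $v$. In that situation attackers can still move FedAvg-n by $2b/m$.

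## 6 Examples

Let $m\ge3$ be odd and $d\ge m$. The first two columns of values below are for orthonormal gradients. The last is the output when $m-1$ users report a unit vector $v$ and one reports $-v$. The entries follow from Proposition 1, (2) and (3).

| Rule | Honest gain | Gain with best report | Output with one dissenter |
|---|---|---|---|
| FedAvg-n | $1/m$ | same | $(1-2/m)v$ |
| FedMGDA+ ($\epsilon=1$) | $1/m$ | $1/(2\sqrt{m-1})$ | $0$ |
| Un | $2^{1-m}$ | same | $0$ |
| Maj | $2^{1-m}\binom{m-1}{(m-1)/2}$ | same | $v$ |

With three participants, truthful fairness lowers the gain from $1/3$ to $1/4$. With eleven, it lowers the gain from about $0.091$ to about $0.001$. It is therefore affordable only when few users are sampled per round or their gradients are well aligned.

The gain of Maj is asymptotic to $\sqrt{2/(\pi m)}$. This is about 80% of $1/\sqrt m$, the most that a unit step can give to all users at once.

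## 7 Conclusion

Truthful isotropic gradient aggregation is the same thing as voting on a random direction. Counting gives normalized averaging, unanimity gives the only fair rule, and majority gives a robust one.

Our notion of truthfulness concerns one user at a time and first-order gains. Coalitions, and users who plan over many rounds with nonlinear losses, remain to be studied. So does an exact description of the truthful rules that are not isotropic.

## A Proofs

### Proof of Proposition 1

Let $g_i=e_i$ and $a=(e_2+\dots+e_m)/(m-1)$. In the plane spanned by $e_1$ and $a$, consider the open half circle with diameter $[0,a]$ on which $\langle e_1,\cdot\rangle>0$.

For $z$ on this half circle, let user 1 report the point $h$ where the ray from $a$ through $z$ meets the unit sphere. Then $z\in[a,h]$ and $z\perp z-a$. Hence $\langle z,h\rangle=\|z\|^2$, and $\langle z,e_j\rangle=\langle z,a\rangle=\|z\|^2$ for $2\le j\le m$. So $z$ is the minimum-norm point of the reports' convex hull, with weights that depend continuously on $z$.

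The honest report corresponds to $z=\frac1m\sum_{i\le m}e_i$, with uniform weights and gain $1/m$. The top of the half circle has gain $\|a\|/2=1/(2\sqrt{m-1})>1/m$. A small move toward the top raises the gain and keeps the weights within $\epsilon$ of uniform. Thus the rule is not truthful.

For $\epsilon=1$ the top itself is attainable. No report does better, because every output satisfies $\langle z,a\rangle\ge\|z\|^2$ and so lies in the ball with diameter $[0,a]$. ∎

### Proof of Lemma 1

Continuity follows from dominated convergence, and isotropy from the orthogonal invariance of $u$. For a unit vector $e$,
$$\mathbb E|\langle e,u\rangle|=\sqrt{2/\pi},\qquad \mathbb E[u\operatorname{sign}\langle e,u\rangle]=\sqrt{2/\pi}\,e.$$
The first identity gives the norm bound. The second, with the oddness of $\varphi$, gives (2).

If $\varphi$ is monotone, then for each $u$ the quantity $\langle g_i,u\rangle\varphi(s_i,s_{-i})$ is maximized by $s_i=\operatorname{sign}\langle g_i,u\rangle$. Taking expectations gives truthfulness. ∎

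### Proof of Theorem 1

Lemma 1 gives sufficiency and uniqueness. For necessity, let $\partial_{ib}$ denote differentiation in coordinate $b$ of $g_i$, and let $\nabla_i=(\partial_{i1},\dots,\partial_{id})$. Let $\mathcal E$ be the vector space of bounded measurable isotropic maps $A:\mathbb R^{d\times m}\to\mathbb R^d$, modulo null sets, that satisfy
$$\partial_{ib}A_a=\partial_{ia}A_b,\qquad (g_i\cdot\nabla_i)A_a=0\qquad\text{for all }i,a,b,\tag{6}$$
in the sense of distributions.

**Step 1: truthful isotropic rules lie in $\mathcal E$.** Let $A$ be truthful and let $v\neq0$. Replacing the reports by $v$ one at a time gives
$$\langle v,A(J)\rangle\le\langle v,A(v,\dots,v)\rangle.$$
Taking $v=\pm e_a$ shows that $A$ is bounded.

Fix $i$ and $J_{-i}$, and put
$$H(x)=\sup_{h\ne0}\langle x,A(h,J_{-i})\rangle.$$
This function is finite, convex and positively homogeneous of degree one. For $x\ne0$, truthfulness says that the supremum is attained at $h=x$. Hence
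$$A(x,J_{-i})\in\partial H(x)\qquad\text{for all }x\ne0.\tag{7}$$
Since $H$ is Lipschitz, $A(\cdot,J_{-i})$ is its distributional gradient. It therefore has a symmetric derivative and is homogeneous of degree zero as a distribution. Integrating over $J_{-i}$ gives (6).

**Step 2: $\dim\mathcal E\le2^{m-1}$.** Let $A\in\mathcal E$. Since $A$ is bounded, (6) also holds for tempered distributions. Let $\rho$ be the standard Gaussian density on $\mathbb R^{d\times m}$, and write $[W]$ for the pairing of a tempered distribution $W$ with $\rho$.

For $\alpha\in\mathbb Z_{\ge0}^m$ with $|\alpha|=n$, let $i_1,\dots,i_n$ list each user $i$ exactly $\alpha_i$ times. Define a multilinear form on $\mathbb R^d$ by
$$T_\alpha(v_0,\dots,v_n)=\big[(v_1\cdot\nabla_{i_1})\cdots(v_n\cdot\nabla_{i_n})\langle v_0,A\rangle\big].$$
Derivatives commute, so the first identity in (6) lets us exchange $v_0$ with any $v_j$. These transpositions generate all permutations. Hence $T_\alpha$ is fully symmetric and does not depend on the order of the list.

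Isotropy of $A$ and invariance of $\rho$ give $T_\alpha(Qv_0,\dots,Qv_n)=T_\alpha(v_0,\dots,v_n)$. Therefore
$$T_\alpha(v,\dots,v)=c_\alpha\|v\|^{n+1}$$
for a scalar $c_\alpha$, which determines $T_\alpha$ by polarization. Taking $Q=-I$ shows that $c_\alpha=0$ when $n$ is even.

Now fix a unit vector $v$, and let $W=(v\cdot\nabla_{i_1})\cdots(v\cdot\nabla_{i_n})\langle v,A\rangle$. Each derivative in $g_i$ lowers the degree of homogeneity in $g_i$ by one. So the second identity in (6) gives $(g_i\cdot\nabla_i)W=-\alpha_iW$. Using $g_i\rho=-\nabla_i\rho$ and integrating by parts,
$$-\alpha_ic_\alpha=[(g_i\cdot\nabla_i)W]=\sum_b[\partial_{ib}^2W]=\sum_bT_{\alpha'}(v,\dots,v,e_b,e_b),$$
where $\alpha'$ is $\alpha$ with its $i$-th entry increased by 2.

To evaluate the last sum, apply the Laplacian in $v$ to the identity $T_{\alpha'}(v,\dots,v)=c_{\alpha'}\|v\|^{n+3}$. At a unit vector this gives
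$$(n+3)(n+2)\sum_bT_{\alpha'}(v,\dots,v,e_b,e_b)=(n+3)(n+d+1)\,c_{\alpha'}.$$
Combining the two displays,
$$c_{\alpha'}=-\frac{\alpha_i\,(n+2)}{n+d+1}\,c_\alpha.\tag{8}$$

Suppose that $c_\alpha=0$ for the $2^{m-1}$ vectors $\alpha\in\{0,1\}^m$ with $|\alpha|$ odd. Then $c_\alpha=0$ on all of $\{0,1\}^m$, and by (8) for every $\alpha$. So every $T_\alpha$ vanishes, which says that each $A_a$ is orthogonal in $L^2(\rho)$ to every Hermite polynomial. These polynomials are complete, so $A=0$ almost everywhere. Thus a linear map from $\mathcal E$ to $\mathbb R^{2^{m-1}}$ is injective.

**Step 3: the votes exhaust $\mathcal E$.** For any tally $\varphi$, the tally $\varphi+C\sum_i\sigma_i$ is monotone when $C$ is large. So $\varphi$ is a difference of monotone tallies, and $V_\varphi\in\mathcal E$ by Lemma 1 and Step 1.

If $V_\varphi=0$ almost everywhere, then continuity and (2) give $\varphi=0$. Tallies form a space of dimension $2^{m-1}$. By Step 2, every element of $\mathcal E$ is therefore a vote.

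**Step 4: equality holds everywhere.** Let $A$ be truthful and isotropic, so that $A=V_\varphi$ almost everywhere for some tally $\varphi$. We show by induction on $i$ that, for *all* nonzero $g_1,\dots,g_i$, equality holds for almost all $(g_{i+1},\dots,g_m)$. The case $i=0$ is known.

Fix $g_1,\dots,g_{i-1}$. By the induction hypothesis and Fubini's theorem, for almost all $(g_{i+1},\dots,g_m)$ equality holds for almost all $g_i$. For each such choice, the distributional gradient of $H$ is $V_\varphi(\cdot,J_{-i})$, which is continuous away from zero. So $H$ is $C^1$ away from zero, and (7) gives equality for every $g_i\ne0$. This completes the induction, and the case $i=m$ says that $A=V_\varphi$.

Finally, apply truthfulness on collinear reports to a user with gradient $e$ who considers reporting $-e$. By (2), $\varphi(+1,\sigma_{-i})\ge\varphi(-1,\sigma_{-i})$. So $\varphi$ is monotone. ∎

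### Proof of Theorem 2a

By Theorem 1, a truthful isotropic rule is a vote $V_\varphi$. If it is fair, (2) gives $\sigma_i\varphi(\sigma)\ge0$ for every $i$. So $\varphi$ vanishes except at $\pm\mathbf 1$, and the rule is $\varphi(\mathbf 1)\,\mathrm{Un}$ with $\varphi(\mathbf 1)\ge0$. Conversely, Un is truthful and isotropic by Lemma 1, and its fairness follows from (4), which we now prove.

For any unit vector $v$, using $x_+=(|x|+x)/2$,
$$\langle v,\mathrm{Un}(J)\rangle\le\sqrt{2\pi}\;\mathbb E\big[\langle v,u\rangle_+\mathbb 1\{\langle g_i,u\rangle>0\}\big]=\tfrac12\big(1+\langle v,\bar g_i\rangle\big).$$
Hence $\|\mathrm{Un}(J)-\bar g_i/2\|\le1/2$, which is the first bound in (4).

Write $\gamma=\gamma(J)$ and $r=\operatorname{rank}J$. If $\gamma=0$, no $u$ satisfies $J^\top u>0$, so $\mathrm{Un}(J)=0$. Otherwise let $v$ be the unit vector along the minimum-norm point of $\operatorname{conv}\{\bar g_j\}$. Then $\langle\bar g_j,v\rangle\ge\gamma$ for all $j$.

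Write the projection of $u$ onto the span of $J$ as $tv+y$, where $t\sim N(0,1)$ and $y\perp v$ is an independent standard Gaussian in dimension $r-1$. For $\beta\ge0$,
$$\sqrt{2\pi}\;\mathbb E\big[t\,\mathbb 1\{t>\beta\|y\|\}\big]=\mathbb E\,e^{-\beta^2\|y\|^2/2}=(1+\beta^2)^{-(r-1)/2}.\tag{9}$$
Take $\beta=\sqrt{1-\gamma^2}/\gamma$. On the event $B=\{t>\beta\|y\|\}$, every $j$ satisfies
$$\langle\bar g_j,u\rangle\ge\gamma t-\sqrt{1-\gamma^2}\,\|y\|>0.$$
So $B\subseteq\{J^\top u>0\}$. Since $B$ is symmetric under $y\mapsto-y$, (9) gives
$$\langle\bar g_i,\mathrm{Un}(J)\rangle\ge\sqrt{2\pi}\;\mathbb E[\langle\bar g_i,u\rangle\mathbb 1_B]=\langle\bar g_i,v\rangle\,\gamma^{r-1}\ge\gamma^r.$$
In particular $\mathrm{Un}(J)\ne0$. ∎

### Proof of Theorem 2b

Suppose the stopping condition fails at $w_t$, and let $g_i=\nabla f_i(w_t)$. Then $\delta<\|g_i\|\le M$. For $\lambda\in\Delta$, the vector $\sum_i\lambda_i\bar g_i$ is a convex combination of the $g_i$ multiplied by $\sum_i\lambda_i/\|g_i\|\ge1/M$. So $\gamma(J)\ge\delta/M$.

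With $z=\mathrm{Un}(J)$, smoothness and (4) give
$$f_i(w_t)-f_i(w_{t+1})\ge\eta\|g_i\|\langle\bar g_i,z\rangle-\frac{L\eta^2}2\|z\|^2\ge\frac{\delta^2}{2L}\langle\bar g_i,z\rangle\ge\frac{\delta^2}{2L}\Big(\frac\delta M\Big)^k.$$
Summing over rounds for $i=1$ proves the claim. ∎

### Proof of Theorem 3

The rule $\tilde A(J)=\mathbb E[Q^\top A(QJ)]$ is isotropic. It inherits truthfulness, the norm bound and the lower bound on gains from $A$. By Theorem 1, $\tilde A=V_\varphi$ for a monotone tally $\varphi$.

By (2), $c:=\varphi(\mathbf 1)$ lies in $[0,1]$, and $\sigma_i\varphi(\sigma)\ge-\tau$ for all $i$. Hence $|\varphi(\sigma)|\le\tau$ whenever $\sigma\ne\pm\mathbf 1$. So $\varphi$ differs from $c$ times the unanimity tally by at most $\tau$, and the norm bound of Lemma 1 gives (5).

By (5), for each $J$ some $QJ$ has average gain under $A$ at most $\tau$ above the average gain of $J$ under Un. It therefore suffices to bound the gains of Un.

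For part 1, let $v$ be a unit vector. Let $p_1,\dots,p_k$ be the unit vertices of a regular simplex centered at the origin, in a $(k-1)$-dimensional subspace orthogonal to $v$. Put
$$g_i=\gamma v+\sqrt{1-\gamma^2}\,p_i\qquad(i\le k),$$
and let any remaining users copy user 1. The margin is $\gamma$. Copies do not change Un, so by symmetry $\mathrm{Un}(J)$ is a multiple of $v$.

The simplex has inradius $1/(k-1)$, so $\min_i\langle p_i,y\rangle\le-\|y\|/(k-1)$ for $y$ in its span. In the notation of (9), $J^\top u>0$ therefore implies $t>\beta\|y\|$ with
$$\beta=\frac{\sqrt{1-\gamma^2}}{(k-1)\gamma},\qquad 1+\beta^2\ge\frac1{(k-1)^2\gamma^2}.$$
By (9), every gain equals $\gamma\langle v,\mathrm{Un}(J)\rangle\le\gamma\,((k-1)\gamma)^{k-1}$.

For part 2, take $g_i=e_i$. By independence of the coordinates of $u$, every gain equals $\sqrt{2\pi}\,\mathbb E[(u_1)_+]\,2^{1-m}=2^{1-m}$. ∎

### Proof of Theorem 4

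Let $\theta_i=\angle(g_i,v)$, and let $B_i$ be the event that $\langle g_i,u\rangle$ and $\langle v,u\rangle$ have different signs. This event has probability $\theta_i/\pi$. It depends only on the direction $\omega$ of the projection of $u$ onto a plane containing $g_i$ and $v$.

For a unit vector $y$ with component $y_\perp$ orthogonal to that plane,
$$\mathbb E[\langle y,u\rangle^2\mid\omega]=2\langle y,\omega\rangle^2+\|y_\perp\|^2\le2.$$
Hence $\mathbb E[|\langle y,u\rangle|\mathbb 1_{B_i}]\le\sqrt2\,\theta_i/\pi$.

If the majority differs from $\operatorname{sign}\langle v,u\rangle$, then at least $(m+1)/2-b$ of the events $B_i$ with $i\in\mathcal H$ occur. Since $v=\sqrt{\pi/2}\,\mathbb E[u\operatorname{sign}\langle v,u\rangle]$, we obtain
$$\langle y,\mathrm{Maj}(J)-v\rangle\le\sqrt{\frac\pi2}\cdot\frac{2}{(m+1)/2-b}\sum_{i\in\mathcal H}\frac{\sqrt2\,\theta_i}\pi=\frac4{\sqrt\pi}\cdot\frac{\sum_{i\in\mathcal H}\theta_i}{m+1-2b}.$$
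Maximizing over $y$ proves the bound. In particular, Maj returns $v$ whenever a majority reports $v$.

Conversely, by Theorem 1 and (2), any truthful isotropic rule with this property has the majority tally. ∎
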